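# The worst-case size of homotopy and tradeoff curves in constrained clustering

Claude

*Autonomous unpublished manuscript*

*Keywords:* Constrained clustering; Homotopy algorithm; Parametric complexity; Voronoi partition

## Abstract

Easterling, Watson, and Ramakrishnan proposed exploring the tradeoff between K-Means error and pairwise constraints by tracking the zero curve of a probability-one homotopy, and gave conditions under which the curve has finite length. The worst case of this approach is studied here. Fix $k\ge2$ prototypes in dimension $d\ge2$ and let $N=\min\{kd,(k-1)(d+1)-1\}$, so that $n$ points have $O(n^N)$ nearest-prototype clusterings. For both of their maps, satisfiable must-link constraints can force the zero curve through $\Omega(n^N)$ clusterings and give it length $\Omega(n^N)$. This happens for almost every start in an open set independent of $n$. For the first map, with length measured in the homotopy parameter and the prototypes, the bound is sharp. Any method that reports the exact tradeoff meets the same obstacle: with weighted must-link and cannot-link constraints, $\Omega(n^N)$ different clusterings can each be the unique optimum for some value of the tradeoff parameter.

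## 1. Introduction

Constrained clustering seeks clusters that are compact and that respect given must-link (ML) and cannot-link (CL) constraints. The two goals conflict, and a parameter $\lambda\in[0,1]$ is commonly used to weigh one against the other. Easterling, Watson, and Ramakrishnan [1] ask how solutions can be computed efficiently as $\lambda$ varies, and how to handle multiple solutions at one $\lambda$. They construct two homotopy maps whose zero curves lead from an unconstrained clustering to a constrained one. Under boundedness and rank assumptions, these curves have finite arc length. No bound on the length is given.

The natural benchmark is exhaustive search. For fixed $k$ and $d$, a set of $n$ points in $\mathbb R^d$ has $O(n^N)$ clusterings induced by $k$ prototypes, where
$$N=\min\{kd,\ (k-1)(d+1)-1\}.$$
Bounds of this kind go back to Inaba, Katoh, and Imai [2]. A one-parameter family of solutions might be expected to meet only a small part of these clusterings. It is shown here that it can meet a constant fraction of them.

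The closest earlier results are exponential lower bounds for regularization paths, due to Gärtner, Jaggi, and Maria [3] for support vector machines and to Mairal and Yu [4] for the Lasso. They concern convex problems in growing dimension. For unconstrained clustering, Vattani [5] showed that the K-Means iteration can take exponentially many steps in the plane. Bai, Fomin, and Xu [6] recently showed, under a hardness assumption for the clique problem, that exact K-Means for $d\ge3$ needs an exponent of order $kd$. They also showed that an exponent $o(k)$ suffices in the plane. The lower bounds here concern the size of the solution curves. They are unconditional, identify the exponent exactly for $d\ge2$, and give the exponent $2k$ in the plane for $k\ge4$.

Three results are proved.

(1) For fixed $k,d\ge2$, the zero curve of either map of [1] can pass through $\Omega(n^N)$ clusterings while $\lambda$ crosses any prescribed closed subinterval of $(0,1)$ $\Omega(n^N)$ times. The constraints are satisfiable, equally weighted ML constraints on disjoint pairs. The start may range over an open set that is independent of $n$ and contains the K-Means optimum. If $k$ or $d$ is allowed to grow, the first map can be forced to make $3^{n/4}$ crossings, even for $d=1$ or for $k=2$.

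(2) For fixed $k$, $d$, and bounding constant, the zero curve of the first map has length $O(n^N)$ in $\lambda$ and the prototypes.

(3) For fixed $k,d\ge2$, the exact tradeoff curve between the K-Means error of the prototypes and the weight of violated ML and CL constraints has $\Theta(n^N)$ pieces in the worst case.

Section 2 collects the background and constructs the configuration of prototypes used throughout. Section 3 treats the zero curves, Section 4 treats the exact tradeoff curve, and Section 5 discusses the limits of the results.

## 2. Mathematical background

Superscripts index vectors, norms are Euclidean, and $t_+=\max\{t,0\}$. The data set is $\hat Y\subset\mathbb R^d$, with $|\hat Y|=n$, and $X=(x^1,\dots,x^k)\in\mathbb R^{kd}$ lists the $k\ge2$ prototypes. The *clustering induced by* $X$ is the partition obtained by assigning each point to a nearest prototype, with ties going to the smallest index. Put
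$$f_{ij}(X,y)=\|x^i-y\|^2-\|x^j-y\|^2,\qquad K(X)=\sum_{y\in\hat Y}\min_i\|y-x^i\|^2 .$$

### 2.1. Penalty function and homotopy maps

The definitions in this subsection are from [1]. An ML or CL constraint on points $y,y'$ has the respective penalty
$$F_m=\prod_i\sum_{j\ne i}\big(f_{ij}(X,y)_+^4+f_{ij}(X,y')_+^4\big),\qquad F_c=\sum_i\prod_{j\ne i}f_{ji}(X,y)_+^4\,f_{ji}(X,y')_+^4 .$$
The function $F(X)$ is the sum of these penalties, each multiplied by the positive weight of its constraint. For positive constants $B,\ell,\epsilon_g,\kappa$, let
$$\Psi=B-\|X\|^2,\qquad G=\sum_{i<j}(\ell-\|x^i-x^j\|^2)_+^4,\qquad Z=\frac1\kappa\ln\sum_{i<j}e^{\kappa(\epsilon_g-\|x^i-x^j\|^2)},$$
$$\hat K=\sum_{y\in\hat Y}\frac{k}{\sum_j\|y-x^j\|^{-2}},\qquad \Phi(\lambda,\mu,b,h)=\mu^3+b^3-|\mu-b|^3-(1-\lambda)h .$$
The two maps, functions of $(\lambda,X,\mu,\nu)$ with $0\le\lambda<1$, are
$$\bar\rho_a=\begin{pmatrix}(1-\lambda)(X-k^0)+\lambda(\nabla F+2\mu X+\nu\nabla G)\\ \Phi(\lambda,\mu,\Psi,h_0)\\ (1-\lambda)(\nu-\nu_0)+G\end{pmatrix},$$
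$$\tilde\rho_a=\begin{pmatrix}(1-T)(X-k^0)+T\big[(1-\lambda)\nabla\hat K+\lambda(\nabla F+2\mu X+\nu\nabla Z)\big]\\ \Phi(\lambda,\mu,\Psi,h_0)\\ \Phi(\lambda,\nu,-Z,h_1)\end{pmatrix}.$$
Here $a=(k^0,h_0,\nu_0)$ or $a=(k^0,h_0,h_1)$, with $k^0\in\mathbb R^{kd}$ and the other entries positive. The factor $T=\tanh(60\lambda/(1-\lambda))$ is the one that [1, Section 2.4] specifies for the convergence theory.

**Theorem 1** ([1, Theorems 4 and 5]). *Suppose that $\Psi(k^0)>0$, and that $G(k^0)=0$ for the first map or $Z(k^0)<0$ for the second. For almost all such $a$, a zero curve $\gamma$ without self-intersections leaves the unique zero at $\lambda=0$, and the Jacobian matrix has full rank along it. If $\nu$ is bounded on $\gamma$, then $\gamma$ accumulates at $\lambda=1$.*

**Observation 1.** If $\Phi(\lambda,\mu,b,h)=0$, $\lambda<1$, and $h>0$, then $b>0$ and $0<\mu\le(1-\lambda)h/b^2$.

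Indeed, with $u=\min\{\mu,b\}$ and $v=\max\{\mu,b\}$, the equation reads $u(2u^2-3uv+3v^2)=(1-\lambda)h$, and the quadratic factor is at least $v^2$.

### 2.2. Counting clusterings

The following bound is not new (compare [2]).

**Lemma 1.** *For fixed $k$ and $d$, the functions $f_{ij}(\cdot,y)$, $y\in\hat Y$, have $O(n^N)$ sign patterns. In particular, there are $O(n^N)$ induced clusterings.*

**Proof.** They are $O(n)$ quadratics in $kd$ variables, and so have $O(n^{kd})$ sign patterns, zeros included [7]. They are also linear forms in the $(k-1)(d+1)$ quantities $x^j-x^1$ and $\|x^j\|^2-\|x^1\|^2$. A central arrangement of $O(n)$ hyperplanes in that dimension has $O(n^{(k-1)(d+1)-1})$ faces. •

### 2.3. Gates

Fix a configuration $X_*$ of distinct prototypes. Let $V(i,j,\dots)$ be the set of points whose nearest prototypes are exactly $x_*^i,x_*^j,\dots$. It is relatively open in the flat of points equidistant from these prototypes.

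A *gate* is a triple $(i,j,p)$ with $p\in V(i,j)$. It carries the line
$$p(t)=p+t\,\frac{x_*^j-x_*^i}{2\|x_*^j-x_*^i\|^2}.$$
Since $f_{ij}$ is affine in $y$, for $X$ near $X_*$
$$f_{ij}(X,p(t))=c(X)\,(t-s(X)),\tag{1}$$
where $c$ and $s$ are smooth, $c(X_*)=1$, and $s(X_*)=0$. For small $t$, the point $p(t)$ lies in cluster $i$ if $t<s(X)$ and in cluster $j$ if $t>s(X)$. The differential of $s$ at $X_*$ is
$$ds(\xi)=2\langle p-x_*^i,\xi^i\rangle-2\langle p-x_*^j,\xi^j\rangle .\tag{2}$$
Gates are *independent* if their differentials are linearly independent. For $d=1$, the $k-1$ midpoints between consecutive prototypes give independent gates.

### 2.4. A configuration with $N$ independent gates

Let $d\ge2$, $k'=\min\{k,d+2\}$, and $\beta=1/(2d)$. In $\mathbb R\times\mathbb R^{d-1}$ put
$$x_*^1=(-1,0),\qquad x_*^2=(1,0),\qquad x_*^j=(0,v^j)\quad(j\ge3).$$
Here $v^3=(2\beta,\dots,2\beta)$, and $v^j$ is $\beta$ times the $(j-3)$rd unit vector for $4\le j\le k'$. The $v^j$ with $j>k'$ are distinct and far away.

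**Lemma 2.** *If the $v^j$ with $j>k'$ are far enough away, the following sets are nonempty: $V(1,2)$; $V(1,j)$ and $V(2,j)$ for $j\ge3$; and $V(1,2,j)$, $V(1,3,j)$, $V(2,3,j)$ for $4\le j\le k'$.*

**Proof.** The prototypes nearest to $(t,y)$ are those of largest score, where the scores are $-2t$, $2t$, and $1+2\langle y,v^j\rangle-\|v^j\|^2$ for $j\ge3$. Thus the points $(\mp(1+\|v^j\|^2)/2,\,v^j)$ lie in $V(1,j)$ and $V(2,j)$.

For the other sets, first ignore the prototypes with $j>k'$. The point $(0,y)$ lies in $V(1,2)$ if all coordinates of $y$ are sufficiently negative. It lies in $V(1,2,j)$ if $y_{j-3}=(\beta^2-1)/(2\beta)$ and the other coordinates are smaller, since score 3 is then at most $2\beta^2-1<0$. At $y=(v^3+v^j)/2$, scores 3 and $j$ equal $1+2\beta^2$, and the other scores with index at least 4 equal $1+\beta^2$. Taking $t=\mp(1+2\beta^2)/2$ gives points of $V(1,3,j)$ and $V(2,3,j)$. Sufficiently distant prototypes do not affect these finitely many points. •

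For each $j\ge2$ choose $d$ *mirror gates* $(1,j,p)$ with affinely independent points. For $3\le j\le k'$ choose one *cross gate* $(2,j,q^j)$. This gives $(k-1)d+k'-2=N$ gates, whose lines and crossing functions are denoted by $p_r(\cdot)$ and $s_r$.

The prototypes can be recovered from the crossings by reflection, as is customary in recognizing Voronoi diagrams [8]. For small $\sigma\in\mathbb R^N$, consider the hyperplane through the $d$ points $p_r(\sigma_r)$ on the mirror gates of $j$. Let $R_j=R_j(\sigma)$ be the reflection in it, and let $\phi_j$ be the signed distance from it, positive at $x_*^1$. Let $R_1$ be the identity. If $X=(R_jx)_j$, then
$$f_{j1}(X,y)=4\phi_j(x)\phi_j(y).\tag{3}$$
Hence the bisector of $x^2$ and $x^j$ contains the point $q=p_r(\sigma_r)$ on the cross gate of $j$ exactly when
$$\phi_2(q)\phi_2(x)=\phi_j(q)\phi_j(x).\tag{4}$$
Let $L(\sigma)$ be the set of $x$ satisfying all the equations (4). Let $\mathcal N$ be the span of the vectors $\hat v^j=(1-\|v^j\|^2,\,2v^j)$, $3\le j\le k'$.

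**Lemma 3.** *For small $\sigma$, $L(\sigma)$ is a smoothly varying flat of codimension $k'-2$, with normal space $\mathcal N$ at $\sigma=0$. Let $x^1(\sigma)$ be its intersection with $x_*^1+\mathcal N$, and put $X(\sigma)=(R_jx^1(\sigma))_j$. Then:*

(a) *$X(0)=X_*$ and $s_r(X(\sigma))=\sigma_r$, so the $N$ gates are independent;*

(b) *if $x\in L(\sigma)$ and $\phi_2(x)>0$, then the functions $f_{ij}((R_lx)_l,\cdot)$ are positive multiples of $f_{ij}(X(\sigma),\cdot)$.*

**Proof.** At $\sigma=0$, the point $x_*^1$ satisfies (4), and both sides are nonzero because $q^j$ is off the bisector of $x_*^1$ and $x_*^2$. So (4) is equivalent to
$$\phi_2(x)/\phi_2(x_*^1)-\phi_j(x)/\phi_j(x_*^1)=0 .$$
The gradient of $\phi_j/\phi_j(x_*^1)$ is $-2(x_*^j-x_*^1)/\|x_*^j-x_*^1\|^2$. The left side therefore has gradient $\hat v^j/(1+\|v^j\|^2)$.

The $\hat v^j$ with $j\ge4$ are independent. If $\hat v^3$ were a combination of them, all coefficients would equal 2. Its first coordinate would then be at least $2(1-\beta^2)>1$, which is false. This proves the first assertion, and (a) holds by construction.

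If $k\ge d+2$, then $L(\sigma)$ is a point and (b) is trivial. Otherwise (4) fixes every ratio $\phi_j(x)/\phi_2(x)$, and (b) follows from (3). •

## 3. Length of the zero curve

Let $N'=N$ if $d\ge2$, and $N'=k-1$ if $d=1$. Fix $X_*$ with $N'$ independent gates, scaled so that $G=0$ and $Z\le-1$ near $X_*$.

The idea is to make the homotopy solve a mountain climbing problem [9], in which several climbers cross different profiles while keeping equal heights. Each gate supplies one climber, and the common height is a function of $\lambda$. The profiles are nested, in the spirit of Klee and Minty [10], so that each ascent or descent of one climber makes the next traverse its whole profile.

### 3.1. Must-link profiles

For $\alpha<\omega$ define the bump $b_{\alpha\omega}(t)=(t-\alpha)_+^4(\omega-t)_+^4$.

**Observation 2.** For $(X,\alpha,\omega)$ near $(X_*,0,0)$, the ML constraint on $p_r(\alpha),p_r(\omega)$ has penalty
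$$F_m=A_r(X,\alpha,\omega)\,b_{\alpha\omega}(s_r(X)),$$
where $A_r$ is positive and continuously differentiable.

To see this, use (1). Factors $i$ and $j$ of $F_m$ are $c^4[(\alpha-s)_+^4+(\omega-s)_+^4]$ and $c^4[(s-\alpha)_+^4+(s-\omega)_+^4]$, whose product is $c^8b_{\alpha\omega}(s)$. The other factors are positive.

**Lemma 4.** *Let $m\ge1$ and $H>1$. There are marks $0<z_1<\dots<z_{2m}$, numbers $\omega_1,\dots,\omega_m$, and a constant $C$ with the following property. Put $\alpha_1=0$, $\alpha_{l+1}=z_{2l}$, $\omega_{m+1}=\Lambda$, $b_l=b_{\alpha_l\omega_l}$, and $g=\sum_{l=1}^{m+1}b_l$. For all large $\Lambda$, the endpoints of the bumps are distinct and*

(a) *on $(0,\Lambda/4]$, $g'>0$, $\sum_l|b_l'|\le2g'$, and $g(t)\le(t+C)g'(t)$;*

(b) *$g'>2H$ at the odd marks and $g'<1/(2H)$ at the even marks;*

(c) *$g'<C$ on $(-\infty,z_{2m}]$, $g'>1/C$ on $[z_1,\Lambda/4]$, and $g'\ge\Lambda$ on $[C,\Lambda/4]$.*

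**Proof.** On its support, $b_{\alpha\omega}'=4(t-\alpha)^3(\omega-t)^3(\alpha+\omega-2t)$. So for $0\le\alpha\le t\le\omega/4$,
$$b_{\alpha\omega}'\ge\tfrac12(t-\alpha)^3\omega^4,\qquad b_{\alpha\omega}\le\tfrac t2\,b_{\alpha\omega}' .\tag{5}$$
Let $c_l=(\alpha_l+\omega_l)/2$. The bumps are added in turn, so that the sum of the first $l$ satisfies the first two inequalities of (a) on $(0,c_l)$. This is automatic for $l=1$.

For $l\ge2$, the left endpoint $\alpha_l<c_{l-1}$ is already known. By (5), any sufficiently large $\omega_l>4\omega_{l-1}$ gives
$$b_l'>3\sum_{i<l}|b_i'|\quad\text{on }[c_{l-1},\omega_{l-1}].$$
The two inequalities then hold on this interval. They persist to its left, where $b_l'\ge0$. They also hold on $(\omega_{l-1},c_l)$, where only $b_l$ is nonzero.

For $l\le m$, take $\omega_l$ so large that also $b_l'(\omega_l/4)>2H$, and set $z_{2l-1}=\omega_l/4$. Choose $z_{2l}\in(z_{2l-1},c_l)$ so near $c_l$ that $b_l'(z_{2l})<1/(2H)$. No other bump contributes at these two marks, which proves (b). The endpoints are distinct because $\omega_{l-1}<\alpha_{l+1}<\omega_l$, with $\omega_0=0$.

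The function $\bar g=g-b_{m+1}$ does not depend on $\Lambda$, and $g=\bar g$ up to $z_{2m}$. Fix $t^*\in(z_{2m},c_m)$. On $[z_1,t^*]$, $g'\ge\bar g'$, which has a positive minimum there. On $(0,\Lambda/4]$, $g'\ge\frac23b_{m+1}'$, so (5) gives $g'\ge\Lambda$ on $[t^*,\Lambda/4]$ for large $\Lambda$. This proves (c).

Finally, $g=b_1\le tg'$ on $(0,z_1]$, and $g\le\max\bar g+tg'$ on $[z_1,\Lambda/4]$. By (c), enlarging $C$ completes (a). •

### 3.2. The instance

Put $E_r=A_r(X_*,0,0)\nabla s_r(X_*)$ and $E=\sum_rE_r$. The $E_r$ are independent. Through Lemma 5, implied constants depend only on $X_*$, its gates, and $\kappa,\epsilon_g$. Fix $\eta>0$ sufficiently small relative to these constants, and define
$$\bar X=X_*+\eta^2E,\qquad \mathcal U=\{X:\|X-\bar X\|<\eta^3\},\qquad \mathcal B=\{X_*+\eta^2\xi:\|\xi\|\le3\|E\|\}.$$
Choose $B_0$ so that $\Psi\ge\eta^{-2}$ on $\mathcal B$ whenever $B\ge B_0$. Call the parameters *admissible* if $B\ge B_0$, $k^0\in\mathcal U$, $h_0,h_1\in(0,1)$, and $\nu_0>0$. None of these choices depends on the number of data points.

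Now let $m\ge1$ and $0<\lambda_-<\lambda_+<1$ be given, and put $M=\lceil m\eta^{-7}\rceil$. For the first and second map, respectively, define the *height*
$$\tau(\lambda)=\frac{1-\lambda}{\lambda},\qquad \tau(\lambda)=\frac{1-T+2kMT(1-\lambda)}{T\lambda}.$$
Both are positive and continuous on $(0,1)$, tend to $\infty$ at 0, and tend to 0 at 1. Choose $H_{N'}>1$ so that, for both, $\tau\ge H_{N'}$ implies $\lambda<\lambda_-$ and $\tau\le1/H_{N'}$ implies $\lambda>\lambda_+$.

For $r=N',\dots,1$, apply Lemma 4 with $H=H_r$ to obtain a profile $g_r$ and a constant $C_r$, and choose $H_{r-1}>\max\{H_r,2C_r\}$. Then take one large $\Lambda$ for all profiles, and put $\varepsilon=\eta/\Lambda$. In particular, require $\varepsilon C_r\le\eta^3$ for all $r$.

For each bump $[\alpha,\omega]$ of $g_r$, the instance has the two points $p_r(\varepsilon\alpha)$ and $p_r(\varepsilon\omega)$, joined by an ML constraint of weight $\eta^2\varepsilon^{-7}$. It also has $M$ unconstrained points within $\eta^4$ of each $\bar x^i$. Write $t_r=s_r(X)/\varepsilon$.

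**Observation 3.** The constraints are satisfiable, and every global minimizer of $K$ lies in $\mathcal U$ after relabeling.

Indeed, by independence there is an $X$ near $X_*$ with all $s_r(X)<0$, and it satisfies every constraint. Also $K(\bar X)\le kM\eta^8+O(m)=O(M\eta^7)$. A minimizer must therefore have a prototype within $O(\eta^{7/2})$ of each $\bar x^i$.

### 3.3. Lower bound

**Lemma 5.** *If $\Lambda$ is large enough, then for either map and all admissible parameters, the component of the zero set containing the start point is bounded and has $X\in\mathcal B$. At every point of it with $\tau\le H_0$,*
$$\tau/2\le g_r'(t_r)\le2\tau\qquad(1\le r\le N').\tag{6}$$

**Proof.** Consider a zero with $0<\lambda<1$ and $X=X_*+\eta^2\xi\in\mathcal B$. The first step is to show that
$$\nabla F(X)=\tau\,\big(\bar X-X+O(\eta^3)\big).\tag{7}$$
For the first map, $G=0$ and $\nabla G=0$, so $\nu=\nu_0$. Observation 1 gives $\mu\le(1-\lambda)\eta^4$, and (7) follows.

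For the second map, a point $y$ contributes $2kP_j^2(x^j-y)$ to block $j$ of $\nabla\hat K$, where $P_j=\|y-x^j\|^{-2}/\sum_l\|y-x^l\|^{-2}$, extended by continuity. For an unconstrained point near $\bar x^i$, $P_i=1-O(\eta^4)$. The constrained points contribute $O(m)$ in total. Thus $\nabla\hat K=2kM(X-\bar X+O(\eta^3))$. By Observation 1, $2\mu X+\nu\nabla Z=O(1-\lambda)$. Since $1/M\le\eta^7$, (7) follows again.

On $\mathcal B$, $|s_r|=O(\eta^2)$, so $t_r\le\Lambda/4$. By Observation 2, the constraints on gate $r$ contribute
$$\eta^2\Big[g_r'(t_r)E_r+O(\eta)\sum_l|b_l'(t_r)|+O(\varepsilon)g_r(t_r)\Big]$$
to $\nabla F$. By Lemma 4(a), this equals $\eta^2g_r'(t_r)(E_r+O(\eta))$. With $u_r=g_r'(t_r)/\tau\ge0$, equation (7) becomes
$$\sum_ru_r(E_r+O(\eta))=E-\xi+O(\eta).$$
Independence of the $E_r$ gives $u_r=O(1)$, and hence
$$\sum_r(u_r-1)E_r=-\xi+O(\eta).\tag{8}$$
Now $\langle E_r,\xi\rangle=A_r(X_*,0,0)s_r/\eta^2+O(\eta^2)$. Moreover $u_rs_r\ge0$, because $g_r'$ vanishes on the negative axis. Taking the inner product of (8) with $\xi$ yields
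$$\|\xi\|^2\le\langle E,\xi\rangle+O(\eta).\tag{9}$$
Therefore $\|\xi\|\le2\|E\|$. This also holds at $\lambda=0$, where $X=k^0$. So the component cannot reach the boundary of $\mathcal B$, and the bounds above on $\mu$ and $\nu$ show that it is bounded.

If $\tau\le H_0$, then $g_r'(t_r)=O(H_0)<\Lambda$ for large $\Lambda$. Lemma 4(c) gives $t_r<C_r$, so $s_r\le\eta^3$ for every $r$. Then (9) gives $\|\xi\|^2=O(\eta)$, and (8) gives $u_r=1+O(\sqrt\eta)$. This proves (6). •

A *crossing* of $[\lambda_-,\lambda_+]$ is a subpath with $\lambda<\lambda_-$ at one end and $\lambda>\lambda_+$ at the other.

**Theorem 2.** *Fix $k\ge2$, $d\ge1$, and $\ell,\epsilon_g,\kappa>0$. For every $m\ge1$ and $0<\lambda_-<\lambda_+<1$, there is an instance with $O(m)$ points and $(m+1)N'$ satisfiable, equally weighted ML constraints on disjoint pairs, with the following property. For either map and all admissible parameters, every path of zeros that starts at $\lambda=0$ and has $\sup\lambda=1$*

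(1) *contains $(2m+1)^{N'}$ disjoint crossings of $[\lambda_-,\lambda_+]$, and*

(2) *passes through at least $(m+1)^{N'}$ distinct clusterings.*

*For almost all admissible $a$, the zero curve $\gamma$ is such a path. For the first map, the $2(m+1)N'$ constrained points suffice.*

**Proof.** Use the instance of Section 3.2. Call a subpath an *$r$-sweep* if $\tau=H_r$ at one end, $\tau=1/H_r$ at the other, and $\tau$ stays between these values. The path contains a 0-sweep, and (6) holds throughout it.

Consider an $(r-1)$-sweep, and let $z_1,\dots,z_{2m}$ be the marks of $g_r$. At the high end $g_r'(t_r)>C_r$, so $t_r>z_{2m}$. At the low end $g_r'(t_r)<1/C_r$, so $t_r<z_1$. Thus $t_r$ traverses all the marks. By (6) and Lemma 4(b), $\tau>H_r$ whenever $t_r$ is at an odd mark, and $\tau<1/H_r$ whenever it is at an even mark.

The marks cut the real line into open intervals $I_0,\dots,I_{2m}$. For each of them, the $(r-1)$-sweep contains an $r$-sweep during which $t_r$ stays in that interval. For a bounded interval, use a passage of $t_r$ from one endpoint to the other. For $I_{2m}$, use the part from the high end to the first visit to $z_{2m}$. For $I_0$, use the part from the last visit to $z_1$ to the low end.

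By induction, for each $(l_1,\dots,l_{N'})\in\{0,\dots,2m\}^{N'}$ there is an $N'$-sweep during which every $t_r$ stays in its interval $I_{l_r}$. These sweeps are disjoint, and each is a crossing. This proves (1).

During these sweeps $t_r>0$, by (6). The data point $p_r(\varepsilon z_{2l})$ shares a cluster with the data point $p_r(0)$ exactly when $z_{2l}<t_r$. So the clustering determines every $\lfloor l_r/2\rfloor$, which proves (2).

The assertion about $\gamma$ follows from Theorem 1 and Lemma 5. The first map does not involve the unconstrained points. •

In particular, $\gamma$ contains at least $(2m+1)^{N'}$ solutions for every $\lambda\in[\lambda_-,\lambda_+]$. With $m=1$, the first map makes $3^{n/4}$ crossings on $n=4N'$ points. This covers $n=4(k-1)$ points on a line, and also $n=4d$ points with two clusters.

### 3.4. Upper bound

**Theorem 3.** *Fix $k$ and $d$. For any instance with $n$ points, let $\gamma$ be a zero curve of $\bar\rho_a$ as in Theorem 1. Its projection to the variables $(\lambda,X)$ has length $O((1+\sqrt B)\,n^N)$. For $d\ge2$ and fixed $\ell$ and $B\ge B_0$, the worst-case length of this projection is $\Theta(n^N)$.*

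**Proof.** By Observation 1, $\|X\|<\sqrt B$ on $\gamma$. Let $z$ be $\lambda$ or a coordinate of $X$. The total variation of $z$ along $\gamma$ is the integral over $c$ of the number of points of $\gamma$ with $z=c$. By Sard's theorem and the full rank condition, for almost every $c$ these points are all nonsingular solutions of the square system $\bar\rho_a=0$, $z=c$.

Fix the signs of all $f_{ij}(X,y)$, of all $\ell-\|x^i-x^j\|^2$, and of $\mu-\Psi$. At points with these signs, $\bar\rho_a$ and its Jacobian matrix agree with those of one polynomial map of degree at most $16k$. This includes zero signs, because $t_+^4$ and $|t|^3$ vanish at 0 together with their first two derivatives. Bézout's theorem allows at most $(16k)^{kd+2}$ nonsingular solutions for each sign pattern. Lemma 1 bounds the number of patterns by $O(n^N)$.

Integrating over $c$ and summing over $z$ gives the upper bound. Theorem 2 gives the lower bound. •

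## 4. The exact tradeoff curve

Theorem 2 concerns two particular maps. This section treats the tradeoff itself. Let $W(P)$ be the total weight of the constraints violated by an induced clustering $P$. Let $K(P)$ be the infimum of $K(X)$ over all $X$ inducing $P$. The *exact tradeoff curve* is the concave piecewise linear function
$$J(\lambda)=\min_P\,\big[(1-\lambda)K(P)+\lambda W(P)\big].$$

The plan is to construct clusterings $P_a$ indexed by digit vectors $a\in\{1,\dots,m\}^N$. (The homotopy parameters do not appear in this section.) To first order, $K(P_a)$ will be a sum of functions of single digits, and $W(P_a)$ will be a quadratic function of that sum. Placing solutions on a parabola is a familiar device in parametric optimization. The difficulty is that a pairwise constraint can couple two digits only through a cluster that both affect.

Let $d\ge2$ and $m\ge2$, and use the configuration of Section 2.4. Implied constants may now depend on everything except a new small parameter $\varepsilon$. Write $\partial_r$ for $\partial/\partial\sigma_r$ at $\sigma=0$.

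### 4.1. Sensors

Call a gate $(i,j,p)$ *basic* if $j\le3$, *middle* if $4\le j\le k'$, and *outer* if $j>k'$. Basic and middle gates together are *inner*. The prototypes $x^1(\sigma),\dots,x^{k'}(\sigma)$ depend only on the inner coordinates of $\sigma$.

Each middle or outer gate $(i,j,p_r)$ receives a *sensor*. This is an additional gate $(i',j,\tilde p_r)$ with $i'\in\{2,3\}\setminus\{i\}$, whose crossing function $\tilde s_r$ repeats the information in $s_r$.

Given positive numbers $\theta_r$ for the inner gates, define
$$\varepsilon_r=\begin{cases}\theta_r\varepsilon^2&(r\text{ inner}),\\ \varepsilon&(r\text{ outer}),\end{cases}\qquad \Sigma_a=\{\sigma:|\sigma_r-\varepsilon_ra_r|\le\varepsilon^4\text{ for all }r\}.$$

**Lemma 6.** *The gates and sensors can be placed at distinct points, and the $\theta_r$ chosen, so that for small $\varepsilon$, all $a$, all $\sigma\in\Sigma_a$, and every middle or outer $r$,*
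$$|\tilde s_r(X(\sigma))/\tilde\varepsilon_r-a_r|<1/3 .\tag{10}$$
*Here $\tilde\varepsilon_r=\varepsilon^2$ for middle gates, and $\tilde\varepsilon_r=-c_r\varepsilon$ with a constant $c_r>0$ for outer gates. The conclusion survives small changes of the cross gates and of the $\theta_r$.*

**Proof.** For $j>k'$, place the mirror gates near $(-(1+\|v^j\|^2)/2,v^j)$. The line from $p_r$ through $x_*^j$ then meets $V(2,j)$ at a point $\tilde p_r$ with $\tilde p_r-x_*^j=-c_r(p_r-x_*^j)$. Since $x^1$ and $x^2$ move by $O(\varepsilon^2)$, formula (2) gives $\tilde s_r=-c_r\sigma_r+O(\varepsilon^2)$. This proves (10) for outer gates.

For $4\le j\le k'$, first use limiting positions. Put $d-1$ mirror points, affinely independent, in $V(1,2,j)$. Put the last mirror point in $V(1,3,j)$ and the cross point in $V(2,3,j)$. These last two points are off the bisector of $x_*^1$ and $x_*^2$. Hence the $d$ mirror points are affinely independent, and the construction of $X(\sigma)$ in Lemma 3 remains valid and depends smoothly on the points. Each point $p_r$ now lies in a set $V(i,i',j)$, which defines $i'$. Put $\tilde p_r=p_r$.

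If the basic coordinates of $\sigma$ vanish, then by (3) and (4) the three bisectors among $x^1,x^2,x^3$ do not move. In that case $f_{ij}(X(\sigma),p_r)=f_{i'j}(X(\sigma),p_r)$. So the linear part $\mathcal L_r(\sigma)$ of $\tilde s_r(X(\sigma))$, which involves only inner coordinates, equals $\sigma_r$ on this subspace.

Consequently, the finitely many inequalities
$$\big|\mathcal L_r\big((\theta_la_l)_l\big)-a_r\big|<1/4$$
hold, with left side zero, when $\theta_l=0$ for basic gates and $\theta_l=1$ for middle gates. They persist when the basic $\theta_l$ are made small and positive, and $p_r,\tilde p_r$ are moved slightly into $V(i,j),V(i',j)$. Such moves are possible because three distinct prototypes equidistant from a point are not collinear. The inequalities also persist under further small changes. Finally, $\tilde s_r=\varepsilon^2\mathcal L_r((\theta_la_l)_l)+O(\varepsilon^4)$ on $\Sigma_a$, which gives (10). •

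### 4.2. Data and heavy constraints

Each cluster receives an *anchor* point. Distant anchors make the inner digits visible in $K$ at order $\varepsilon$, and the next lemma supplies their directions.

**Lemma 7.** *After an arbitrarily small change of the cross gates, there are $\zeta^1,\dots,\zeta^{k'}\in\mathbb R^d$ such that*
$$\pi_r=\sum_{i\le k'}\langle\zeta^i,\partial_rx^i\rangle\ne0\quad\text{for every inner }r,$$
*and which have the following form.*

(a) *If $k=2$, then $\zeta^2=-\zeta^1$, and $\zeta^1$ has first coordinate zero.*

(b) *If $k\ge3$, then $\zeta^2=\dots=\zeta^{k'}=0$, $\zeta^1\in\mathcal N$, and $\langle\zeta^1,x_*^j-x_*^1\rangle<0$ for all $j\ge2$.*

**Proof.** Let $\xi=\partial_rX$. By Lemma 3, $ds_l(\xi)$ is 1 for $l=r$ and 0 otherwise.

If $k=2$, then $\mathcal N=\{0\}$, so $\xi^1=0$. By (2), the nonzero vector $\xi^2$ is orthogonal to $p_l-x_*^2$ for $l\ne r$. There is such an $l$, and $p_l-x_*^2$ has nonzero first coordinate. Hence $\xi^2$ is not parallel to the first axis, and a generic $\zeta^1$ as in (a) works.

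Let $k\ge3$, and suppose that $\xi^1=0$. The mirror gates then determine every $\xi^j$ through (2), independently of the cross gates. If $r$ is a cross gate, they give $\xi=0$, which is impossible. If $r$ is a mirror gate of $j$, only $\xi^j$ is nonzero. Some cross gate involves $j$, and its point $q$ must satisfy $\langle q-x_*^j,\xi^j\rangle=0$. This hyperplane contains $x_*^j$, so it differs from the bisector in which $q$ may move. A small change of the cross gates avoids these finitely many conditions. Thus $\partial_rx^1\in\mathcal N\setminus\{0\}$ for every inner $r$.

It remains to see that the relatively open cone in (b) is nonempty, since a generic member of it then works. If $k\ge d+2$, then $\mathcal N=\mathbb R^d$ and the cone contains $(-1,0)$. Otherwise it contains $-\hat v^3$, because $\|v^3\|<1$ and $\langle v^3,v^j\rangle\ge0$. •

The data set consists of the following points:

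- on each of the $N$ gates, $p_r(\varepsilon_rl\pm\varepsilon^4)$ for $1\le l\le m$;
- on each sensor, $\tilde p_r(\tilde\varepsilon_r(l-\frac12))$ for $2\le l\le m$;
- the anchors $y^1=x_*^1+\bar b+\zeta^1/\varepsilon$, $\ y^i=x_*^i+\zeta^i/\varepsilon$ for $2\le i\le k'$, and $y^j=x_*^j+\zeta^j$ for $j>k'$.

Here $\bar b$ is the sum of $x_*^1-R_i(0)p$ over all non-anchor data points, where $(i,j,p)$ is the gate or sensor carrying the point. The vectors $\zeta^j$ with $j>k'$ are small and are chosen in Lemma 9. Since $k\le N$, there are at most $3mN$ points.

For small $\varepsilon$ and $\sigma\in\Sigma_a$, each anchor $y^i$ is interior to cell $i$ of $X(\sigma)$. For $k\ge3$ this follows from Lemma 7(b). For $k=2$ it follows from Lemma 7(a), because $\bar b$ has negative first coordinate and $\sigma=O(\varepsilon^2)$. By (1) and (10), all $X(\sigma)$ with $\sigma$ interior to $\Sigma_a$ induce the same clustering, denoted by $P_a$. These $m^N$ clusterings are distinct.

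The *heavy constraints*, whose common weight is chosen last, are as follows:

- CL between any two anchors;
- CL between each point on one of the $N$ gates $(i,j,p_r)$ and each anchor other than $y^i,y^j$;
- ML between $y^i$ and the first point of that gate, and between $y^j$ and its last point;
- ML between $p_r(\varepsilon_rl+\varepsilon^4)$ and $p_r(\varepsilon_r(l+1)-\varepsilon^4)$, for $1\le l<m$.

**Lemma 8.** *For small $\varepsilon$, the induced clusterings that satisfy the heavy constraints are exactly the $P_a$. Any $X$ inducing $P_a$ has, after relabeling, the form $(R_j(\sigma)x)_j$ with $\sigma\in\Sigma_a$ and $x\in L(\sigma)$.*

**Proof.** Each $P_a$ satisfies the constraints. Conversely, suppose that the clustering induced by $X$ satisfies them. All $k$ clusters are nonempty, so the prototypes are distinct. Label them by their anchors.

Every point on gate $r$ lies in cluster $i$ or $j$, the first in $i$ and the last in $j$. Hence, for some $a_r$, the point $p_r(\varepsilon_ra_r-\varepsilon^4)$ lies in cluster $i$ and $p_r(\varepsilon_ra_r+\varepsilon^4)$ lies in cluster $j$. The corresponding bisectors therefore contain points $p_r(\sigma_r)$ with $\sigma\in\Sigma_a$. It follows that $x^j=R_jx^1$ and $x^1\in L(\sigma)$.

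Applying (3) at $y^1$ gives $\phi_2(x^1)>0$. By Lemma 3(b), $X$ and $X(\sigma)$ have the same Voronoi diagram. Ties can occur only at the pairs just selected, whose assignments are known. So the clustering is $P_a$. •

### 4.3. K-Means error

**Lemma 9.** *After an arbitrarily small change of the $\theta_r$, and for suitable small $\zeta^j$ with $j>k'$,*
$$K(P_a)=K_0+\varepsilon U(a)+O(\varepsilon^2).$$
*Here $K_0$ is independent of $a$, and $U(a)=\sum_rU_r(a_r)$ is injective and independent of $\varepsilon$.*

**Proof.** Let $X$ induce $P_a$, with $\sigma$ and $x$ as in Lemma 8. The first step is to show that
$$K(X)\ge K(X(\sigma))-O(\varepsilon^2).\tag{11}$$
If $k\ge d+2$, then $X=X(\sigma)$. Otherwise all gates are inner and $\sigma=O(\varepsilon^2)$. Let $i(y)$ be the cluster of $y$, and let $\Pi(\sigma)$ be the orthogonal projection onto the direction space of $L(\sigma)$. Completing the square gives
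$$K(X)=\sum_y\|x-R_{i(y)}y\|^2\ge K(X(\sigma))-\frac{\|\Pi(\sigma)S\|^2}{n},\qquad S=\sum_y\big(x^1(\sigma)-R_{i(y)}y\big).$$

For any gate or sensor $(i,j,p)$, Lemma 3(b) shows that all points of $L(0)$ near $x_*^1$ are equidistant from $R_i(0)p$ and $R_j(0)p$. Thus $R_i(0)p-R_j(0)p\in\mathcal N$. Modulo $\mathcal N$, the non-anchor points therefore contribute $\bar b+O(\varepsilon^2)$ to $S$. By Lemma 7, the anchors contribute $-\bar b+O(\varepsilon)$ modulo $\mathcal N$; for $k=2$ the two terms of order $1/\varepsilon$ cancel. So $\Pi(0)S=O(\varepsilon)$. Since $S=O(1/\varepsilon)$ and $\Pi(\sigma)=\Pi(0)+O(\varepsilon^2)$, (11) follows.

Because $X(\sigma)$ induces $P_a$ for interior $\sigma$, it now suffices to expand $K(X(\sigma))$ uniformly on $\Sigma_a$. Each contribution below is given up to a term independent of $a$ and $\sigma$, and an error $O(\varepsilon^2)$.

Points on inner gates and their sensors contribute nothing, since their prototypes move by $O(\varepsilon^2)$. A point on an outer gate or its sensor costs $\|y-x^i\|^2-f_{ij}(X(\sigma),y)_+$ with $i\in\{1,2\}$. By (1) and the proof of Lemma 6, these points contribute $\varepsilon U_0(a)$, where
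$$U_0(a)=-\sum_{r\text{ outer}}\Big[2\sum_{l=1}^m(l-a_r)_++c_r\sum_{l=2}^m(a_r-l+\tfrac12)_+\Big].$$
Adding the anchors gives the expansion, with
$$U(a)=U_0(a)-2\sum_{r\text{ inner}}\theta_r\pi_ra_r-2\sum_{r\text{ outer}}a_r\langle\zeta^{j(r)},\partial_rx^{j(r)}\rangle ,$$
where $j(r)$ is the second index of gate $r$.

Let $a\ne a'$, and regard $U(a)-U(a')$ as an affine function of the $\theta_r$ and the $\zeta^j$, $j>k'$. It is nonconstant, because every $\pi_r\ne0$ and, by (2), the $d$ vectors $\partial_rx^j$ belonging to each $j>k'$ are independent. A generic choice makes all these differences nonzero. •

### 4.4. Light constraints

**Lemma 10.** *Let $Q(a)$ be a sum of functions, each depending on at most two digits. There are positively weighted ML and CL constraints whose violated weight at $P_a$ is $Q(a)$ plus a constant.*

**Proof.** Let $\chi_{rl}$ be the indicator of $a_r\ge l$, for $2\le l\le m$. Up to a constant, $Q$ is a linear combination of the $\chi_{rl}$ and the products $\chi_{rl}\chi_{r'l'}$ with $r\ne r'$.

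Say that cluster $i$ *sees* digit $r$ if, for each $l$, some data point has indicator $\chi_{rl}$ or $1-\chi_{rl}$ of lying in cluster $i$, and otherwise lies in one fixed other cluster. A basic digit is seen by both clusters of its gate. Any other digit is seen by $i$ through its gate and, by (10), by $i'$ through its sensor. Every digit is thus seen by two of the clusters $1,2,3$. Hence any two digits are seen by a common cluster.

Let $I_{yy'}(a)$ indicate that $y$ and $y'$ are together in $P_a$. Pairing a gate point with an anchor gives $\chi_{rl}$. Next, take points $y,y'$ through which a common cluster sees $(r,l)$ and $(r',l')$, with membership indicators $\chi,\chi'$. Then $I_{yy'}$ equals $\chi\chi'$ or $\chi\chi'+(1-\chi)(1-\chi')$. In either case it is a nonzero multiple of $\chi_{rl}\chi_{r'l'}$ plus terms already obtained.

Thus $Q=\text{const}+\sum w_{yy'}I_{yy'}$. Use a CL constraint of weight $w_{yy'}$ when $w_{yy'}>0$, and an ML constraint of weight $-w_{yy'}$ when $w_{yy'}<0$. •

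Lemmas 8–10 combine to give the last theorem.

**Theorem 4.** *Let $k,d,m\ge2$. There is an instance with at most $3mN$ points in $\mathbb R^d$ and positively weighted ML and CL constraints, in which each of $m^N$ clusterings is the unique minimizer of $(1-\lambda)K(P)+\lambda W(P)$ on an open interval of $\lambda$. For fixed $k,d\ge2$, the largest number of linear pieces of $J$ over instances with at most $n$ points is therefore $\Theta(n^N)$.*

**Proof.** Put $\bar U=1+\max U$. To the heavy constraints, add those of Lemma 10 for $Q=(\bar U-U)^2$. For each digit vector $a^*$, define $\lambda\in(0,1)$ by
$$(1-\lambda)\varepsilon/\lambda=2(\bar U-U(a^*)).$$
By Lemma 9, up to a term independent of $a$,
$$\frac{(1-\lambda)K(P_a)+\lambda W(P_a)}{\lambda}=(U(a)-U(a^*))^2+O(\varepsilon).$$
Since $U$ is injective, for small $\varepsilon$ the clustering $P_{a^*}$ is the unique minimizer among the $P_a$.

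Fix such an $\varepsilon$, and make the heavy weight so large that no clustering violating a heavy constraint is optimal at any of these finitely many $\lambda$. By Lemma 8, $P_{a^*}$ is then the unique optimum at its $\lambda$, and hence on a neighborhood of it. The upper bound is Lemma 1. •

Unequal weights cannot be dispensed with when $N>2$. With equal weights and at most one constraint per pair, $W$ takes $O(n^2)$ values, so $J$ has $O(n^2)$ pieces.

## 5. Conclusion

For fixed $k,d\ge2$, the finiteness statement of [1] for the first map can be sharpened to a length bound $O(n^N)$ in the variables $(\lambda,X)$. Neither map admits a smaller exponent. The long curves arise from satisfiable ML constraints with bounded multipliers, and small random perturbations of the start do not shorten them. For weighted constraints, any method that lists all optimal tradeoffs has, in the worst case, as many clusterings to report as exhaustive search has to examine, up to a factor depending on $k$ and $d$.

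These are worst-case statements in terms of the number of points. The instances use widely separated scales, and no bound on the number of digits in their coordinates or weights is claimed. They therefore do not conflict with the behavior observed on benchmark data in [1].

Three cases remain open. No upper bound on length is proved for the second map. For $d=1$ and $k\ge3$, the worst-case length for the first map lies between orders $n^{k-1}$ and $n^k$. Finally, Theorem 4 does not cover $d=1$.
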